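# Stochastic natural gradient descent draws posterior samples in high dimensions and at finite learning rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith et al. (2018) argued that minibatch natural gradient descent (NGD) samples a Bayesian posterior near a local minimum, provided the learning rate $\epsilon$ vanishes and the batch size satisfies $1\ll B\ll N$. We prove a non-asymptotic theorem which allows $\epsilon$ up to $1$, any $B\le N/2$, and a number of parameters $d$ up to a small multiple of the training set size $N$. In regular well-specified models with $\epsilon=2B/N$, the Wasserstein distance to the local posterior is $O(d/N)$, against a posterior width of order $\sqrt{d/N}$. The prior also acts at order $d/N$, so we go one order further. Ensemble averages of stochastic NGD, with a corrected temperature, match the Jeffreys posterior to $O((d/N)^{3/2})$, while those of plain NGD can miss it by order $d/N$. Both rates are optimal. With the empirical Fisher and a small learning rate, the results extend to misspecified models.

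## 1 Introduction

Natural gradient descent preconditions the gradient by the inverse Fisher information $F(\omega)^{-1}$, so that steps are measured by their effect on the model's predictions (Amari, 1998). Let $C=\sum_{i=1}^N\ell_i$ be the cost of parameters $\omega\in\mathbb R^d$. Let $S_0,S_1,\dots$ be independent minibatches, each of $B$ examples drawn without replacement. We study the update

$$\omega_{t+1}=\omega_t-\epsilon\,v_{S_t}(\omega_t),\qquad v_S=F^{-1}\frac1B\sum_{i\in S}\nabla\ell_i-\frac TN\,b,\tag{1}$$

where $b$ is a vector field and the temperature is

$$T=\frac{\epsilon}{2-\epsilon}\cdot\frac{N(N-B)}{B(N-1)}.\tag{2}$$

Minibatch NGD is the case $b=0$. The Langevin correction associated with a prior density $\rho$ is

$$(b_\rho)_j=\rho^{-1}\sum_k\partial_k\big(\rho\,(F^{-1})_{jk}\big).$$

Stochastic NGD (SNGD) takes $b=b_\rho$ for the Jeffreys prior $\rho=(\det F)^{1/2}$. Smith et al. (2018) introduced it with $T_0=\frac{\epsilon N}{2B}(1-\frac BN)$ in place of $T$. The two temperatures are related by $T_0=(1-\frac\epsilon2)(1-\frac1N)T$.

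The main result of that paper, its Theorem 4, says that minibatch NGD samples $e^{-C/T_0}$ near a local minimum. It requires $\epsilon\to0$, $1\ll B\ll N$, and predictions which approach the true label distribution. The argument treats the noise as Gaussian and the Fisher as constant, and gives no error bound.

We remove the limits on $\epsilon$ and $B$, let $d$ grow, and determine the size of the error. Take $\epsilon=2B/N$, which gives $T=N/(N-1)$ for every $1\le B\le N/2$. For the well-specified models of Section 6 we obtain the following.

- After $O(\log(N/d))$ epochs, NGD and SNGD are within $O(d/N)$ of the local posterior in Wasserstein-2 distance. Relative to the posterior width, this error vanishes whenever $d=o(N)$.
- SNGD reproduces the Jeffreys posterior average of every normalised smooth function to $O((d/N)^{3/2})$. It also reproduces the distribution of that function, on the scale $N^{-1/2}$, when $d=o(N^{2/3})$.
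- The correction $b$ is necessary. In logistic regression, plain NGD has the same accuracy for the *square* of the Jeffreys prior, and misses the Jeffreys posterior mean by order $d/N$.
- The rates $d/N$ and $(d/N)^{3/2}$ cannot be improved.

Section 2 reviews earlier work, and Section 3 states our assumptions. Section 4 proves the Wasserstein bound, and Section 5 identifies the prior. Section 6 verifies the assumptions for random training sets and gives the lower bounds.

## 2 Related work

Ahn et al. (2012) and Mandt et al. (2017) used minibatch noise to sample Gaussian approximations to the posterior, with preconditioners built from the empirical Fisher. Negrea et al. (2022) proved an Ornstein–Uhlenbeck limit for fixed dimension and a constant preconditioner, allowing misspecification. They deduced weak convergence of the stationary laws under a tightness assumption. X. Wang et al. (2025) quantified this limit in one dimension. Liu et al. (2021) computed stationary covariances at finite learning rates for quadratic costs, and Equation 2 comes from a calculation of that kind.

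For a fixed problem, Z. Wang et al. (2026) bounded the Wasserstein-1 distance between the rescaled stationary law and a Gaussian by $O(\sqrt\epsilon\log(1/\epsilon))$. Seo (2026) removed the logarithm. Zhang and Xie (2026) obtained the sharp rate in Wasserstein-2 distance with multiplicative noise (see Seo, 2026, Appendix A). For fixed $d$ and $B$, our Theorem 1 has the same rate. Its new content is the optimal dependence on $d$, uniformly over learning rates which need not vanish.

None of these approximations distinguishes one smooth prior from another, since their errors are at least as large as the effect of the prior. Our Theorem 2 does. Its closest antecedent is the expansion of the stationary bias of SGD for a fixed problem by Dieuleveut et al. (2020). To our knowledge, it is the first error bound showing that SNGD implements the Jeffreys prior, and the first at this order with $d$ proportional to $N$. For comparison, total variation bounds for the Laplace approximation typically need $d^2\ll N$ (Katsevich, 2023).

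We borrow two techniques. Lemma 1 compares the posterior with a Gaussian through their scores, following Huggins et al. (2018) and Kasprzak et al. (2022). Lemma 3 is a version of the exchangeable pair bounds of Bonis (2020) and Fang and Koike (2023).

## 3 The posterior near a local minimum

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm HS}$ for the Frobenius norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The Wasserstein distance $\mathcal W_p$ between random variables means the distance between their laws.

Throughout, $0<\epsilon\le1$ and $1\le B\le N/2$. Set

$$L=C/N,\qquad \tau=T/N,\qquad \eta=\sqrt{d\tau}.$$

Equation 2 gives $\epsilon/(4B)\le\tau\le\epsilon/B$. The posterior will have width of order $\eta$.

Let $\hat\omega$ be a local minimum of $C$ with $F(\hat\omega)\succ0$. Equation 1 is equivariant under affine changes of parameters, so we take $\hat\omega=0$ and $F(0)=I$. Distances are then measured in the Fisher metric at the minimum. Put

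$$g_i=\nabla\ell_i(0),\qquad \Sigma=\frac1N\sum_ig_ig_i^\top,\qquad \Xi(\omega)=\frac1N\sum_i(\nabla\ell_i(\omega)-g_i)(\nabla\ell_i(\omega)-g_i)^\top.$$

**Assumptions.** Fix $K\ge1$, $0<r\le1/(40K^3)$ and $\delta\ge\eta$. On $\Omega=\{|\omega|\le r\}$, the functions $\ell_i$, the symmetric matrix $F$ and the prior $\rho>0$ are twice continuously differentiable, and $b$ is continuous. There is a symmetric matrix $A$ such that the following hold for all $\omega,\omega'\in\Omega$.

- **(A0)** $K^{-1}I\preceq A\preceq KI$, $\ \epsilon A\preceq I$, and $\epsilon\|A-I\|\le K\delta$.
- **(A1)** $\|\Sigma-I\|\le K\delta$, $\ \|\nabla^2L(\omega)-A\|\le K(|\omega|+\delta)$, and $\|F(\omega)-F(\omega')\|\le K(|\omega-\omega'|+\delta^2)$.
- **(A2)** $\max_i|\nabla\ell_i(\omega)|^2\le Kd$, $\ \operatorname{tr}\Xi(\omega)\le Kd|\omega|^2$, and $\|\Xi(\omega)\|\le K(1+d\delta^2)|\omega|^2$.
- **(A3)** $|b|$, $|b_\rho|$ and $|\nabla\log\rho|$ are at most $Kd$. Each of $b$ and $b_\rho$ changes by at most $Kd(|\omega-\omega'|+\delta^2)$ between $\omega$ and $\omega'$.

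In a well-specified model we take $A=I$, and (A0) is automatic. Then $\delta$ measures the disagreement between the Fisher, the Hessian and the gradient covariance. The limit $\delta\to0$ plays the role of the assumption of Smith et al. that the predictions become correct. A regulariser can be included in $\rho$ or shared among the $\ell_i$.

These assumptions are in force until the end of Section 5. We take $\delta\le r$ smaller than a threshold depending only on $K$ and $r$. The constants in $\lesssim$ and $O(\cdot)$, and the constant $c>0$, also depend only on $K$ and $r$.

The local posterior $\pi$ and a reference Gaussian $\gamma$ are

$$\pi(\omega)\propto e^{-C(\omega)/T}\rho(\omega)\mathbf 1_\Omega(\omega),\qquad \gamma=\mathcal N(0,\tau A^{-1}).$$

Let $\Lambda$ be the surface integral of the density $\pi$ over $\partial\Omega$.

**Lemma 1.** *We have $\mathbb E_\pi|\omega|^4+\tau\Lambda\lesssim\eta^4$ and $\mathcal W_2(\pi,\gamma)\lesssim\eta\delta$.*

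*Proof.* Write $\pi\propto e^{-V/\tau}$ with $V=L-\tau\log\rho$. By (A1) and (A3), on $\Omega$,

$$|\nabla V-A\omega|\le K(|\omega|+\delta)|\omega|+K\eta^2,\qquad \omega\cdot\nabla V\ge\frac{|\omega|^2}{2K}-K\eta^2.$$

The divergence theorem for the field $\tau|\omega|^{p-2}\omega\,\pi$ gives

$$\tau r^{p-1}\Lambda+\mathbb E_\pi\big[|\omega|^{p-2}\,\omega\cdot\nabla V\big]=\tau(d+p-2)\,\mathbb E_\pi|\omega|^{p-2}.$$

Taking $p=2$ and then $p=4$ proves the first claim.

Suppose $\nu\propto e^{-U}$ on a convex set and $\nabla^2U\succeq I/s$. The log-Sobolev and Talagrand inequalities then give $\mathcal W_2(\nu',\nu)\le s\|\nabla\log(d\nu'/d\nu)\|_{L^2(\nu')}$ (see Otto and Villani, 2000). We apply this to $\gamma_\Omega$, the law $\gamma$ conditioned on $\Omega$, with $s=K\tau$:

$$\mathcal W_2(\pi,\gamma_\Omega)\le K\|\nabla V-A\omega\|_{L^2(\pi)}\lesssim\eta\delta.$$

Finally, draw $G\sim\gamma$ and redraw it from $\gamma_\Omega$ if $|G|>r$. This coupling gives $\mathcal W_2^2(\gamma,\gamma_\Omega)\le4\mathbb E|G|^4/r^2\lesssim\eta^4$. ∎

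## 4 Minibatch noise at finite learning rates

We assume nothing outside $\Omega$, so we must say what happens if the iterates leave it. Let $\bar\omega$ be the point of $\Omega$ nearest to $\omega$. We analyse

$$\omega_{t+1}=\omega_t-\epsilon\,v_{S_t}(\bar\omega_t)-\epsilon A(\omega_t-\bar\omega_t),\tag{3}$$

with $\omega_0$ independent of the minibatches. This agrees with Equation 1 until the first exit from $\Omega$, which Lemma 2 shows to be rare.

Define

$$Q=I-\epsilon A,\qquad R(\omega)=(F^{-1}\nabla L-\tau b)(\bar\omega)-A\bar\omega,\qquad h_i(\omega)=\big(F^{-1}(\nabla\ell_i-\nabla L)\big)(\bar\omega).$$

Then $\sum_ih_i=\sum_ig_i=0$, and Equation 3 becomes

$$\omega_{t+1}=Q\omega_t-\epsilon R(\omega_t)-n_t,\qquad n_t=\frac\epsilon B\sum_{i\in S_t}h_i(\omega_t).\tag{4}$$

On $\Omega$, (A1) gives $\|F^{-1}\|\le2$, $\|F^{-1}-I\|\le2K(|\omega|+\delta)$ and $|\nabla L|\le2K|\omega|$. Hence, on all of $\mathbb R^d$,

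$$|R(\omega)|\le\min\Big\{\frac1{4K},\,5K^2(|\omega|+\delta)\Big\}|\omega|+K\eta^2,\qquad |h_i(\omega)|\lesssim\sqrt d.\tag{5}$$

Put $q=1-\epsilon/K\ge\|Q\|$ and $\lambda_t=e^{-\epsilon t/(2K)}$. Summing geometric series gives

$$\epsilon\sum_{s<t}q^{p(t-1-s)}(x+\lambda_s)^p\lesssim(x+\lambda_t)^p\qquad(x\ge0,\ p=1,2).\tag{6}$$

We need two facts about minibatch sums of vectors $u_i$ with $\sum_iu_i=0$. First,

$$\operatorname{Cov}\Big(\sum_{i\in S}u_i\Big)=B\,\frac{N-B}{N-1}\cdot\frac1N\sum_iu_iu_i^\top.\tag{7}$$

Second, revealing the batch one example at a time writes the sum as $B$ martingale increments of norm at most $2\max_i|u_i|$. Indeed, the $j$th increment is $\frac{N-B}{N-j}$ times the difference between the $j$th draw and the mean of the vectors available at that draw.

**Lemma 2.** *We have $\|\omega_t\|_4\le\lambda_t\|\omega_0\|_4+O(\eta)$. Equation 3 has a stationary distribution, and every stationary distribution satisfies $\|\omega\|_4\lesssim\eta$. If $|\omega_0|\le r/2$, the probability of leaving $\Omega$ within $t$ steps is $O\big((1+\epsilon t)e^{-c/\eta^2}\big)$.*

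*Proof.* Consider a martingale $M$ in $\mathbb R^d$ started at zero, with increments bounded by constants $c_j$. It satisfies $\mathbb P(\max_j|M_j|\ge x)\le2\exp(-x^2/(2\sum c_j^2))$ (Pinelis, 1994, Theorem 3.5).

For $U_t=\sum_{s<t}Q^{t-1-s}n_s$ with $t$ fixed, we have $\sum c_j^2\lesssim(\epsilon^2d/B)\sum_kq^{2k}\lesssim\eta^2$. Therefore $\mathbb P(|U_t|\ge x)\le2e^{-cx^2/\eta^2}$, and $\|U_t\|_4\lesssim\eta$. By Equations 4 and 5, $z_t=\omega_t+U_t$ satisfies

$$|z_{t+1}|\le\Big(1-\frac{3\epsilon}{4K}\Big)|z_t|+\frac{\epsilon}{4K}|U_t|+\epsilon K\eta^2.\tag{8}$$

Taking $L^4$ norms proves the moment bound.

The update maps are continuous, and $|\omega_{t+1}|-q|\omega_t|$ is bounded above by a deterministic number. So a stationary distribution exists by the Krylov–Bogoliubov theorem, and each one has bounded support. Start from it and let $t\to\infty$ in the moment bound.

If $|\omega_0|\le r/2$ and $\max_{s\le t}|U_s|\le r/2$, Equation 8 gives $|z_s|\le r/2$ by induction, and the chain stays in $\Omega$. To bound the maximum, split time into blocks of $\lceil1/\epsilon\rceil$ steps. Since $U_{s+1}-U_s=n_s-\epsilon AU_s$, Gronwall's inequality on a block starting at $s_0$ gives

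$$\max_s|U_s|\le e^{2K}\Big(|U_{s_0}|+\max_s\Big|\sum_{s_0\le j<s}n_j\Big|\Big).$$

The last martingale again has $\sum c_j^2\lesssim\eta^2$. A union bound over the blocks finishes the proof. ∎

A single minibatch gradient need not be close to Gaussian. We instead prove normality of the accumulated noise

$$\xi_t=-\frac\epsilon B\sum_{s<t}Q^{t-1-s}\sum_{i\in S_s}g_i.$$

We use the following bound, which is proved in the appendix.

**Lemma 3.** *Let $X$ take values in a finite set, and let $\nu(x,x')\ge0$ be weights such that $\mathbb P(X=x)\nu(x,x')$ is symmetric. Write $\langle\cdot\rangle$ for the sum over $x'$ with weights $\nu(X,x')$. Let $W=W(X)\in\mathbb R^m$, $D=W(x')-W(X)$ and $\Gamma=\frac12\langle DD^\top\rangle$. Suppose that $\langle D\rangle=-W$, and that $|D|\le\beta\le1/2$ whenever the weight is positive. Then, with an absolute constant,*

$$\mathcal W_2\big(W,\mathcal N(0,I_m)\big)\lesssim\big(\mathbb E\|\Gamma-I\|_{\rm HS}^2\big)^{1/2}+\beta\sqrt m.$$

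**Lemma 4.** *For every unit vector $a$,*

$$\mathcal W_2(\xi_t,\gamma)\lesssim\eta(\delta+\lambda_t),\qquad \mathcal W_2\big(a\cdot\xi_t,\ \mathcal N(0,\tau a^\top A^{-1}a)\big)\lesssim\sqrt\tau(\delta+\lambda_t).$$

*Proof.* Let $\Pi$ be an $m\times d$ matrix with orthonormal rows, and put $W=\Pi A^{1/2}\xi_t/\sqrt\tau$. Then $W=\sum_{s<t}W_s$, where

$$W_s=\sum_{i\in S_s}w_{si},\qquad w_{si}=-\frac{\epsilon}{B\sqrt\tau}\Pi A^{1/2}Q^{t-1-s}g_i.$$

These vectors satisfy

$$\sum_iw_{si}=0,\qquad |w_{si}|\lesssim\eta,\qquad \frac1N\sum_i|w_{si}|^2\lesssim\tau m\,q^{2(t-1-s)}.$$

Take $X=(S_0,\dots,S_{t-1})$. Give weight $1/N$ to each move which exchanges some $i\in S_s$ for some $j\notin S_s$. The weights are symmetric, and $D=w_{sj}-w_{si}$ has norm $O(\eta)$. Summing over the moves gives $\langle D\rangle=-W$ and

$$\Gamma=\sum_{s<t}\Big(\frac{B}{2N}\sum_{i=1}^Nw_{si}w_{si}^\top+\frac{N-2B}{2N}\sum_{i\in S_s}w_{si}w_{si}^\top+\frac1NW_sW_s^\top\Big).$$

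The summands are independent over $s$, and the first term in each is deterministic. Apply Equation 7 to the centred second term. For the third, use $|W_s|^2/N^2\lesssim\eta^2$ and Equation 7 again. This gives

$$\mathbb E\|\Gamma-\mathbb E\Gamma\|_{\rm HS}^2\lesssim\sum_{s<t}B\eta^2\,\frac1N\sum_i|w_{si}|^2\lesssim\eta^2m.$$

By symmetry of the weights, $\mathbb E\Gamma=\mathbb EWW^\top$. Equations 2 and 7 then give

$$\mathbb E\Gamma=\epsilon(2-\epsilon)\,\Pi A^{1/2}\Big(\sum_{k<t}Q^k\Sigma Q^k\Big)A^{1/2}\Pi^\top.$$

Replacing $\Sigma$ by $I$ and $t$ by $\infty$ changes this by $O(\delta+\lambda_t)$ in operator norm. The result is $(2-\epsilon)\Pi(2I-\epsilon A)^{-1}\Pi^\top$, which is within $\epsilon\|A-I\|\le K\delta$ of $I_m$.

Lemma 3 now gives $\mathcal W_2(W,\mathcal N(0,I_m))\lesssim\sqrt m(\delta+\lambda_t)$. Take $\Pi=I$ for the first claim, and $\Pi$ proportional to $a^\top A^{-1/2}$ for the second. ∎

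**Theorem 1.** *Assume (A0)–(A3) and $\|\omega_0\|_4\le r$. Then for all $t\ge0$,*

$$\mathcal W_2(\omega_t,\pi)\lesssim\eta\delta+\lambda_t.$$

*Every stationary distribution $\mu$ of Equation 3 satisfies $\mathcal W_2(\mu,\pi)\lesssim\eta\delta$.*

*Proof.* Iterating Equation 4 gives

$$\omega_t=\xi_t+Q^t\omega_0-\epsilon\sum_{s<t}Q^{t-1-s}R(\omega_s)-\zeta_t,\tag{9}$$

where

$$\zeta_t=\frac\epsilon B\sum_{s<t}Q^{t-1-s}\sum_{i\in S_s}(h_i(\omega_s)-g_i).$$

Lemma 2 and Equation 5 give $\|R(\omega_s)\|_2\lesssim\eta\delta+\lambda_s$. By Equation 6, the sum in Equation 9 has $L^2$ norm $O(\eta\delta+\lambda_t)$.

To bound $\zeta_t$, write, with all functions evaluated at $\bar\omega$,

$$h_i-g_i=F^{-1}(\nabla\ell_i-g_i-\nabla L)+(F^{-1}-I)g_i.$$

The vectors $\nabla\ell_i-g_i$ have mean $\nabla L$, so

$$\frac1N\sum_i(h_i-g_i)(h_i-g_i)^\top\preceq2F^{-1}\Xi F^{-1}+2(F^{-1}-I)\Sigma(F^{-1}-I).$$

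This matrix has trace $O(d(|\omega|+\delta)^2)$ and norm $O(d\delta^2|\omega|^2+(|\omega|+\delta)^2)$. The terms of $\zeta_t$ are martingale differences in $s$. Hence Lemma 2 and Equations 6 and 7 give, for every unit vector $a$,

$$\|\zeta_t\|_2\lesssim\eta(\delta+\lambda_t),\qquad \|a\cdot\zeta_t\|_2\lesssim\eta\delta(\eta+\lambda_t)+\sqrt\tau(\delta+\lambda_t).\tag{10}$$

Thus $\|\omega_t-\xi_t\|_2\lesssim\eta\delta+\lambda_t$, and Lemmas 1 and 4 prove the first claim. For the second, take $\omega_0\sim\mu$, which Lemma 2 permits, and let $t\to\infty$. ∎

The error relative to the posterior width is therefore $O(\delta)$. In the limit considered by Smith et al., $T_0/T\to1$, and we recover their conclusion. Away from that limit the temperature must be given by Equation 2. For instance, when $\epsilon=1$ and $B=N/2$, we have $T\approx1$ but $T_0=1/2$.

## 5 Stochastic NGD and the Jeffreys prior

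Theorem 1 holds for all $b$ and $\rho$ satisfying (A3), so it cannot tell us which prior is sampled. The next theorem does, through the vector

$$\Delta=\tau A^{-1}\big(b(0)-b_\rho(0)\big).$$

Its norm can be of order $\eta^2$, and it vanishes for SNGD with the Jeffreys prior.

**Theorem 2.** *Assume (A0)–(A3) and $\|\omega_0\|_4\le r$, and let $\omega^\pi\sim\pi$. Let $\phi:\mathbb R^d\to\mathbb R$ be twice continuously differentiable with $\|\nabla^2\phi\|\le1$, and suppose $a=\nabla\phi(0)$ satisfies $|a|\le1$. Then*

$$\big|\mathbb E\phi(\omega_t)-\mathbb E\phi(\omega^\pi)-a\cdot\Delta\big|\lesssim\eta\delta^2+\lambda_t,\tag{11}$$

$$\mathcal W_1\big(\phi(\omega_t),\ \phi(\omega^\pi)+a\cdot\Delta\big)\lesssim\eta\delta^2+\sqrt\tau\,\delta+\lambda_t.\tag{12}$$

*Both bounds hold without $\lambda_t$ under every stationary distribution of Equation 3.*

*Proof.* The nonlinear terms vary slowly near the minimum, so Theorem 1 controls them with an extra factor $\delta$. The linear terms are then determined by integration by parts.

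*Step 1: slowly varying functions.* Call a scalar or vector function $\psi$ *flat* if, for all $\omega,\omega'\in\mathbb R^d$,

$$|\psi(\omega)-\psi(\omega')|\lesssim(|\omega|+|\omega'|+\delta)|\omega-\omega'|+\delta^2(|\omega|+\eta).$$

The function $\phi(\omega)-a\cdot\omega$ is flat. So is $R$. Indeed, for $\omega,\omega'\in\Omega$, let $H$ be the average of $\nabla^2L$ over the segment joining them. Then

$$R(\omega)-R(\omega')=\big(F(\omega)^{-1}-F(\omega')^{-1}\big)\nabla L(\omega)+\big(F(\omega')^{-1}H-A\big)(\omega-\omega')-\tau\big(b(\omega)-b(\omega')\big),$$

and (A1) and (A3) bound each term as required. The bound extends to $\mathbb R^d$ because projection onto $\Omega$ increases neither norms nor distances. The same argument applies to $R_\rho$, defined as $R$ with $b_\rho$ in place of $b$.

Let $X$ be $\omega_t$ or $\omega^\pi$, reading $\lambda_t=0$ in the second case. By Theorem 1 and Lemma 1 we can couple $X$ with $G\sim\gamma$ so that $\|X-G\|_2\lesssim\eta\delta+\lambda_t$. For flat $\psi$, the Cauchy–Schwarz inequality gives

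$$\mathbb E|\psi(X)-\psi(G)|\lesssim\eta\delta^2+\lambda_t.\tag{13}$$

We next show that a scalar flat function concentrates. The map $\Theta(\omega)=(|\omega|+\delta)\omega$ satisfies

$$(\Theta(\omega)-\Theta(\omega'))\cdot(\omega-\omega')\ge\tfrac12(|\omega|+|\omega'|+\delta)|\omega-\omega'|^2.$$

For a large enough constant $K'$, the function

$$\tilde\psi(\omega)=\inf_{\omega'}\big\{\psi(\omega')+K'|\Theta(\omega)-\Theta(\omega')|\big\}$$

therefore satisfies $0\le\psi-\tilde\psi\lesssim\delta^2(|\omega|+\eta)$. It is locally Lipschitz, with $|\nabla\tilde\psi|\lesssim|\omega|+\delta$. The Gaussian Poincaré inequality gives $\operatorname{Var}\tilde\psi(G)\le K\tau\,\mathbb E|\nabla\tilde\psi(G)|^2\lesssim\tau\delta^2$. Combining this with Equation 13,

$$\mathbb E|\psi(X)-\mathbb E\psi(X)|\lesssim\mathcal E_t:=\eta\delta^2+\sqrt\tau\,\delta+\lambda_t.\tag{14}$$

*Step 2: means.* On $\Omega$, the row-wise divergence of $\tau\pi F^{-1}$ is $-\pi\,(A\omega+R_\rho)$. Integrate by parts against a continuously differentiable scalar $f$, and bound the boundary term by Lemma 1:

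$$\mathbb E_\pi\big[f\,(A\omega+R_\rho)\big]=\tau\,\mathbb E_\pi\big[F^{-1}\nabla f\big]+O(\eta^4\sup|f|).\tag{15}$$

The choice $f=1$ gives $\mathbb E_\pi\omega=-A^{-1}\mathbb E_\pi R_\rho+O(\eta^4)$.

For the chain, Equation 13 gives $\mathbb ER(\omega_s)=\mathbb E_\pi R+O(\eta\delta^2+\lambda_s)$. Take expectations in Equation 9, using Equation 6 and $\epsilon\sum_{k<t}Q^k=A^{-1}(I-Q^t)$:

$$\mathbb E\omega_t=-A^{-1}\mathbb E_\pi R+O(\eta\delta^2+\lambda_t).$$

Since $R_\rho-R=\tau(b-b_\rho)$ on $\Omega$, (A3) gives $A^{-1}\mathbb E_\pi(R_\rho-R)=\Delta+O(\eta^2(\eta+\delta^2))$. As $\eta\le\delta$, we conclude that

$$\mathbb E\omega_t-\mathbb E_\pi\omega=\Delta+O(\eta\delta^2+\lambda_t).$$

Applying Equation 13 to $\phi(\omega)-a\cdot\omega$ proves Equation 11.

*Step 3: fluctuations.* By Equation 11, it remains to compare the centred versions of $\phi(\omega_t)$ and $\phi(\omega^\pi)$. By Equation 14 we may replace $\phi$ by $a\cdot\omega$, and by scaling we may take $|a|=1$. We show that both centred variables are within $O(\mathcal E_t)$ of $\mathcal N(0,\sigma^2)$ in $\mathcal W_1$, where $\sigma^2=\tau a^\top A^{-1}a$.

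For the chain, centre Equation 9 and take its inner product with $a$. Apply Equation 14 to each projection of $R(\omega_s)$, Equation 6 to their sum, and Equation 10 to $\zeta_t$. This gives

$$\mathbb E\big|a\cdot(\omega_t-\mathbb E\omega_t)-a\cdot\xi_t\big|\lesssim\mathcal E_t,$$

and Lemma 4 completes this case.

For the posterior, put $Y=a\cdot(\omega^\pi-\mathbb E\omega^\pi)/\sigma$. Stein's method bounds $\mathcal W_1(Y,\mathcal N(0,1))$ by the supremum of $|\mathbb E[f'(Y)-Yf(Y)]|$ over continuously differentiable $f$ with $|f|\le2$ and $|f'|\le1$ (Chen et al., 2011, Lemma 2.4). Apply Equation 15 to $f(Y)-\mathbb Ef(Y)$, and take the inner product with $u=A^{-1}a$:

$$\sigma\,\mathbb E[Yf(Y)]+\mathbb E\big[f(Y)\,u\cdot(R_\rho-\mathbb ER_\rho)\big]=\frac\tau\sigma\,\mathbb E\big[f'(Y)\,u^\top F^{-1}a\big]+O(\eta^4).$$

The second term on the left is $O(\mathcal E_t)$ by Equation 14. Since $\mathbb E_\pi\|F^{-1}-I\|\lesssim\delta$, the right side is $\sigma\mathbb Ef'(Y)+O(\sqrt\tau\delta+\eta^4)$. Hence $\sigma\,\mathcal W_1(Y,\mathcal N(0,1))\lesssim\mathcal E_t$, which proves Equation 12. The stationary case follows as in Theorem 1. ∎

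When $T$ is of order one and $\delta$ is of order $\sqrt{d/N}$, the stationary error in Equation 11 is $O((d/N)^{3/2})$. This is smaller than the order $d/N$ of the prior's effect whenever $d=o(N)$. Relative to the scale $\sqrt\tau$ of one coordinate, the stationary error in Equation 12 is $O(d^{3/2}/N+\sqrt{d/N})$.

The original update of Smith et al. has $b=(T_0/T)b_\rho$. Theorem 2 covers it too, with $|\Delta|\lesssim(\epsilon+1/N)\eta^2$.

## 6 Examples

### 6.1 Classifiers with a growing input dimension

Let $(x_i,x_i',y_i)$ be i.i.d., where $x_i\sim\mathcal N(0,I_n)$, $x_i'$ is an arbitrary further input, and $y_i$ lies in a finite set. Let $\omega=(w_0,w_1,\dots,w_k)\in\mathbb R^{k_0}\times(\mathbb R^n)^k$, so that $d=k_0+kn$. Suppose the cross-entropy has the form

$$\ell_i(\omega)=\ell(X_i\omega;\,x_i',y_i),\qquad X_i\omega=(w_0,\ w_1\cdot x_i,\ \dots,\ w_k\cdot x_i).$$

This describes a network whose first layer has fixed width $k$. The case $k=0$ is a general classifier of fixed dimension. We assume that $k=0$ or $n\ge\log N$, and that there are a point $\omega^*$ and a constant $K_0$ with these properties:

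- The derivatives of $\ell$ of orders one to three in its first argument are continuous and bounded by $K_0$ when $|w_0-w_0^*|\le1$.
- At $\omega^*$ we have $\mathbb E\nabla\ell_1=0$, $\ \mathbb E\nabla^2\ell_1\succeq I/K_0$ and $\mathbb E\nabla\ell_1\nabla\ell_1^\top\succeq I/K_0$.

**Theorem 3.** *For each $\alpha>0$ there are $K,r,c>0$, depending only on $\alpha,K_0,k,k_0$, with the following property. Let $\sqrt{d\max(1,T)/N}\le\delta\le c$. Let $\rho=(\det F)^\kappa$ and $b=\kappa'b_\rho$, with $\kappa,\kappa'\in[0,1]$. Suppose that either*

*(a) the labels follow the model at $\omega^*$, and $F$ is the Fisher information over the training inputs; or*

*(b) $F=\frac1N\sum_i\nabla\ell_i\nabla\ell_i^\top$ is the empirical Fisher, and $\epsilon\le\delta$.*

*Then with probability at least $1-\alpha$ there is a local minimum within $O(\sqrt{d/N})$ of $\omega^*$ at which (A0)–(A3) hold, and Theorems 1 and 2 apply. In case (a), $A=I$.*

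*Proof.* We work in the original coordinates, and constants depend on $\alpha,K_0,k,k_0$. We intersect finitely many events, each made sufficiently likely by enlarging its constant. First, Gaussian concentration and a union bound give $\max_i\|X_i\|^2\lesssim d$.

For a fixed unit vector $a\in\mathbb R^n$, the vector $(a\cdot x_i)_i$ is standard Gaussian. It lies in the convex set $\mathcal K=\{u:\sum_iu_i^4\le6N\}$ with probability at least $1/2$. By Gaussian isoperimetry, its distance from $\mathcal K$ exceeds $s$ with probability at most $e^{-s^2/2}$.

Take $s$ of order $\sqrt n$, and a union bound over a $1/2$-net of the sphere with at most $5^n$ points. The unit ball lies in twice the convex hull of this net. Consequently, for every unit $a\in\mathbb R^d$, we can write $|X_ia|\le u_i+u_i'$ with $\sum u_i^4\lesssim N$ and $\sum u_i'^2\lesssim d$. Uniformly over unit $a$ and all $v\in\mathbb R^d$, this implies

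$$\frac1N\sum_i|X_ia|^2\lesssim1,\qquad\frac1N\sum_i|X_ia|^4\lesssim1+\frac{d^2}N,\tag{16}$$

$$\frac1N\sum_i\min(1,|X_iv|)\,|X_ia|^2\lesssim|v|+\frac dN.\tag{17}$$

For Equation 17, use Cauchy–Schwarz on the terms in $u_i^2$, and bound the minimum by $1$ on the terms in $u_i'^2$.

The Hessian of $L$, the Fisher and the empirical Fisher all have the form

$$M(\omega)=\frac1N\sum_iX_i^\top\Phi_i(X_i\omega)X_i,$$

with $\Phi_i$ symmetric, bounded and Lipschitz. Equation 17 gives $\|M(\omega)-M(\omega')\|\lesssim|\omega-\omega'|+d/N$. For a unit vector $a$, $a^\top M(\omega^*)a$ is an average of i.i.d. sub-exponential variables. Bernstein's inequality and a $1/4$-net therefore give $\|M(\omega^*)-\mathbb EM(\omega^*)\|\lesssim\sqrt{d/N}$.

Thus the spectra of $\nabla^2L$ and $F$ are bounded above and away from zero on a ball of fixed radius about $\omega^*$. Chebyshev's inequality gives $|\nabla L(\omega^*)|\lesssim\sqrt{d/N}$, so this ball contains a minimum $\hat\omega$ within $O(\sqrt{d/N})$ of $\omega^*$. Normalising $F(\hat\omega)$ to $I$ changes only the constants.

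In case (a), the three matrices have the same expectation at $\omega^*$. This proves (A0) and (A1) with $A=I$. In case (b), $\Sigma=F(\hat\omega)$ exactly. We take $A$ to be the normalised Hessian at $\hat\omega$, and (A0) follows from $\epsilon\le\delta\le c$.

Assumption (A2) follows from $\|X_i\|^2\lesssim d$, Equation 16, and

$$|a\cdot(\nabla\ell_i(\omega)-\nabla\ell_i(\hat\omega))|\lesssim|X_ia|\,|X_i(\omega-\hat\omega)|.$$

For (A3), note that

$$a\cdot\nabla\log\rho=\kappa\operatorname{tr}(F^{-1}\partial_aF),\qquad a\cdot Fb_\rho=a\cdot\nabla\log\rho-\sum_j\big(a^\top(\partial_jF)F^{-1}\big)_j.$$

For either choice of $F$, the functions $\Phi_i$ have two bounded derivatives. Both expressions therefore have the form

$$\frac1N\sum_i\Psi_i(X_i\omega)\big[X_ia,\ X_iF^{-1}X_i^\top\big],$$

where the bilinear forms $\Psi_i$ are bounded and Lipschitz in $X_i\omega$. The matrix $X_iF^{-1}X_i^\top$ has fixed size and norm $O(d)$. It changes by $O(d(|\omega-\omega'|+\delta^2))$ between $\omega$ and $\omega'$. Equation 16 and Cauchy–Schwarz give the bounds of (A3) for $\nabla\log\rho$ and $Fb_\rho$, and multiplication by $F^{-1}$ preserves them.

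This fixes $K$. We then choose $r$, and finally $c$, small enough. ∎

### 6.2 Comparing NGD and stochastic NGD

In logistic regression, $\ell_i(\omega)=\chi(x_i\cdot\omega)-y_i\,x_i\cdot\omega$, with $\chi(u)=\log(1+e^u)$ and $y_i\in\{0,1\}$. Let the inputs be standard Gaussian, and let the labels follow the model at $\omega^*$, with $|\omega^*|>0$ fixed. Theorem 3(a) applies with $K_0$ depending only on $|\omega^*|$.

**Theorem 4.** *Let $\epsilon=2B/N$, $\log N\le d=o(N)$ and $\alpha>0$. For large $N$, the following hold at stationarity with probability at least $1-\alpha$, with constants depending only on $\alpha$ and $|\omega^*|$.*

*(i) SNGD matches the local Jeffreys posterior average of every $\phi$ in Theorem 2 to $O((d/N)^{3/2})$.*

*(ii) NGD has the same accuracy for the prior $\det F$.*

*(iii) The distance between the mean of NGD and the local Jeffreys posterior mean is of exact order $d/N$.*

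*Proof.* Part (i) is Theorem 2 with $\delta=\eta$. Here $F=\nabla^2L$, so $\partial_jF_{kl}$ is symmetric in all three indices. It follows that $b_\rho=F^{-1}\nabla\log(\rho/\det F)$. This vanishes for $\rho=\det F$, which proves (ii).

For (iii), by Equation 11 and (A3), it suffices to show that $|\nabla\log\det F(\hat\omega)|\gtrsim d$. In the original coordinates, with $u_i=x_i\cdot\hat\omega$,

$$\hat\omega\cdot\nabla\log\det F(\hat\omega)=\frac1N\sum_iu_i\chi'''(u_i)\,x_i^\top F(\hat\omega)^{-1}x_i.$$

No term is positive, since $u\chi'''(u)<0$ for $u\ne0$. With probability tending to one, a fixed positive fraction of the examples have $|x_i\cdot\omega^*|\in[2,3]$ and $|x_i|^2\ge d/2$. By Equation 16, all but a fraction $O(d/N)$ have $|x_i\cdot(\hat\omega-\omega^*)|\le1$. The average is therefore at most $-cd$, while $|\hat\omega|\lesssim1$. ∎

Once $d\gg\sqrt N$, the error of NGD in (iii) is much larger than the scale $N^{-1/2}$ of a single coordinate. The correction in SNGD then matters at leading order.

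### 6.3 Optimality of the rates

Let $\ell_i(\omega)=|\omega-y_i|^2/2$, with independent $y_i\sim\mathcal N(\omega^*,I_d)$. Then $F=I$, the Jeffreys prior is uniform, and NGD coincides with SNGD. With $A=I$, Equations 1 and 3 are identical.

**Theorem 5.** *Let $\epsilon=2B/N$ and $\log N\le d\le cN$, for a small absolute constant $c$. With probability tending to one as $N\to\infty$, the assumptions hold with $\delta=\eta$ and absolute $K,r$, and the stationary distribution $\mu$ satisfies*

$$\mathcal W_2(\mu,\pi)\gtrsim\frac dN,\qquad\sup_\phi|\mathbb E_\mu\phi-\mathbb E_\pi\phi|\gtrsim\Big(\frac dN\Big)^{3/2}.$$

*The supremum is over the functions allowed in Theorem 2.*

*Proof.* Centre the parameters at the sample mean. Then $N\Sigma=Y^\top Y$ for an $(N-1)\times d$ standard Gaussian matrix $Y$. With probability tending to one, its singular values are within $2\sqrt d$ of $\sqrt{N-1}$, and $\max_i|g_i|^2\lesssim d$. This verifies the assumptions. The update is linear, and Equations 2 and 7 show that $\mu$ has mean zero and covariance $\tau\Sigma$.

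Split the columns of $Y$ into two nearly equal blocks $Y_1,Y_2$. Let $M$ be $\Sigma$ with the two corresponding diagonal blocks set to zero. Then $\|M\|\le\|\Sigma-I\|\le K\eta$. Given $Y_1$, the quantity $\|Y_1^\top Y_2\|_{\rm HS}^2$ is at least $\sigma_{\min}(Y_1)^2$ times a chi-squared variable with $\lfloor d/2\rfloor\lceil d/2\rceil$ degrees of freedom. So $\|M\|_{\rm HS}^2\gtrsim d^2/N$ with probability tending to one.

Take $\phi(\omega)=\omega^\top M\omega/(2K\eta)$. Since $\pi$ is rotation invariant and $\operatorname{tr}M=0$, we have $\mathbb E_\pi\phi=0$. However,

$$\mathbb E_\mu\phi=\frac{\tau\|M\|_{\rm HS}^2}{2K\eta}\gtrsim\eta^3.$$

This proves the second bound. For the first, $|\phi(\omega)-\phi(\omega')|\le\frac12(|\omega|+|\omega'|)|\omega-\omega'|$, so an optimal coupling gives $\eta^3\lesssim\eta\,\mathcal W_2(\mu,\pi)$. ∎

## 7 Conclusions

Near a regular minimum of a well-specified model, minibatch NGD with $\epsilon=2B/N$ samples the posterior with relative error $O(\sqrt{d/N})$. This holds for every batch size from $1$ to $N/2$, and the rate is optimal. At the next order, the correction term of SNGD selects the Jeffreys prior, throughout the range $d=o(N)$.

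Like Theorem 4 of Smith et al., our results are local and assume that the Fisher is computed exactly and is nondegenerate. They use more smoothness than that paper states. They do not address its further claim that SNGD samples the posterior throughout parameter space, which would require the relative weights of distinct minima.

## Appendix

We prove Lemma 3 by the method of Bonis (2020). All constants here are absolute. Put $\mathcal S=(\mathbb E\|\Gamma-I\|_{\rm HS}^2)^{1/2}$. For $\beta\le\sigma<1$, let

$$\theta=\sqrt{1-\sigma^2},\qquad Y_\sigma=\theta W+\sigma Z,$$

where $Z\sim\mathcal N(0,I_m)$ is independent of $X$. Let $p_\sigma$ be the density of $Y_\sigma$, and let $s_\sigma(y)=\nabla\log p_\sigma(y)+y$ be its score relative to the Gaussian.

Along the Ornstein–Uhlenbeck flow, the $\mathcal W_2$ speed is at most the $L^2$ norm of the relative score (Otto and Villani, 2000, Lemma 2). The flow time is $-\log\theta$, so

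$$\mathcal W_2(Y_\beta,Z)\le\int_\beta^1\|s_\sigma(Y_\sigma)\|_2\,\frac{\sigma}{\theta^2}\,d\sigma.\tag{18}$$

Fix $\sigma$ and write $Y=Y_\sigma$. Let $f$ be a smooth compactly supported scalar function, and put $g(u)=f(Y+u\theta D)$. By symmetry of the weights, $\mathbb E\langle\cdot\rangle$ is invariant under $(W,D)\mapsto(W+D,-D)$. Together with $\langle D\rangle=-W$, this gives

$$\mathbb E[Wf(Y)]=\tfrac12\mathbb E\langle D(g(1)-g(0))\rangle,\qquad\mathbb E\langle Dg'(1)\rangle=\mathbb E\langle Dg'(0)\rangle=2\theta\,\mathbb E[\Gamma\nabla f(Y)].$$

The trapezoid formula

$$g(1)-g(0)=\tfrac12(g'(0)+g'(1))-\tfrac12\int_0^1u(1-u)g'''(u)\,du$$

then yields

$$\mathbb E[Wf(Y)]=\theta\,\mathbb E[\Gamma\nabla f(Y)]-\frac14\int_0^1u(1-u)\,\mathbb E\langle Dg'''(u)\rangle\,du.$$

Put $h=\theta D/\sigma$. A Gaussian change of measure gives $\mathbb E_Zg(u)=\mathbb E_Z[f(Y)e^{uh\cdot Z-u^2|h|^2/2}]$. Hence $\mathbb E\langle Dg'''(u)\rangle=\mathbb E[f(Y)J_u]$, where

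$$J_u=\big\langle D\,\partial_u^3e^{uh\cdot Z-u^2|h|^2/2}\big\rangle.$$

Let primes denote a second copy of the sum $\langle\cdot\rangle$, with the same $X$. Since $|h\cdot h'|\le1$, the power series of the exponential gives $|\partial_u^3\partial_v^3e^{uv\,h\cdot h'}|\lesssim|h\cdot h'|^3$ for $u,v\in[0,1]$. Therefore

$$\mathbb E_Z|J_u|^2=\big\langle\big\langle(D\cdot D')\,\partial_u^3\partial_v^3e^{uv\,h\cdot h'}\big|_{v=u}\big\rangle\big\rangle\lesssim\frac{\theta^6}{\sigma^6}\big\langle\big\langle(D\cdot D')^4\big\rangle\big\rangle\le\frac{4\theta^6\beta^4}{\sigma^6}\|\Gamma\|_{\rm HS}^2.$$

Gaussian integration by parts now gives

$$\mathbb E[s_\sigma(Y)f(Y)]=\theta\,\mathbb E[Wf(Y)]-\theta^2\mathbb E\nabla f(Y)=\mathbb E\Big[f(Y)\Big(\frac{\theta^2}\sigma(\Gamma-I)Z-\frac\theta4\int_0^1u(1-u)J_u\,du\Big)\Big].$$

So $s_\sigma(Y)$ is the conditional expectation, given $Y$, of the vector in parentheses. By Jensen's inequality,

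$$\|s_\sigma(Y)\|_2\lesssim\theta^2\Big(\frac{\mathcal S}\sigma+\frac{\beta^2(\sqrt m+\mathcal S)}{\sigma^3}\Big).$$

Equation 18 gives $\mathcal W_2(Y_\beta,Z)\lesssim\mathcal S+\beta\sqrt m$. Finally, $\mathbb E|W|^2=\mathbb E\operatorname{tr}\Gamma\le m+\sqrt m\,\mathcal S$, so

$$\|Y_\beta-W\|_2\le\beta^2\|W\|_2+\beta\sqrt m\lesssim\mathcal S+\beta\sqrt m.$$

The triangle inequality proves the lemma. ∎
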